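# Attack-resilient Estimation of Switched Nonlinear Stochastic Systems under Rate-limited Attacks on Every Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the state of a nonlinear stochastic system can be estimated without any attack-free sensor, provided that the sensor attacks are rate-limited and the sensors are generic. We consider hidden-mode diffusions with bounded drift and nondegenerate process noise, sampled in Gaussian noise with period $\epsilon\to0$. Errors are counted while the state is in a bounded region. The attacker sees the state and the noises, corrupts all actuators, and switches the mode a bounded number of times. It may add to every sensor a signal of unlimited size with modulus of continuity $\omega$.

For analytic systems and $\liminf_{s\to0}\omega(s)/\sqrt{s\log(1/s)}=0$, we give a necessary and sufficient condition for a function of the state and mode to be estimable with vanishing time-averaged error. Generically, a single attacked sensor suffices for the whole state. For every other $\omega$, the state of no such system is estimable once all sensors are attacked. For attacks of bounded slope and a mode-independent sensor map, the worst-case error is at least of order $\epsilon^{1/5}$. An explicit estimator attains this order under arbitrary switching if the sensor map satisfies a curvature condition, which is generic with $\max\{2n,n+3\}$ sensors for $n$ states.

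## 1 Introduction

A cyber-physical system interacts with its plant through sensors, actuators and switches, and each of these can be attacked. Kim, Guo, Zhu and Liu [1] posed the problem of estimating the state, attack and mode of a switched nonlinear stochastic plant under all three kinds of attack. They run one filter for each hypothesis on the attack locations, and each filter corrects its prediction with attack-free outputs. For attacks of bounded slope, small noises and fast sampling, they give a local error bound for the filter of the true mode, assumed constant. They leave open both time-varying modes and the off-line determination of the hypotheses that a nonlinear plant can tolerate.

We settle these two questions for nondegenerate white process noise, in the sense of vanishing error under fast sampling. Generically, the tolerable hypotheses include the one in which *everything* is attacked. Process noise makes the outputs fluctuate on all time scales, and a signal of bounded slope cannot alter the fastest fluctuations. With linear sensors and additive noise, these fluctuations do not locate the state. With nonlinear sensors, their sizes and directions depend on it.

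**Literature review.** For linear plants, correcting $q$ arbitrary sensor attacks requires observability after any $2q$ sensors are removed [3,4]. Related results cover actuator attacks [2,5], Gaussian noise [6], hidden modes [7] and nonlinear plants [8,9]. These estimators all rely on attack-free sensors. Watermarking [10] and noise fingerprinting [11] use randomness that the attacker does not know or does not reproduce, and their aim is detection. Here nothing is secret and the aim is to recover the state. In exchange, we limit the rate of sensor attacks, as in [1].

Without attacks, quadratic variation has been used as a source of information in nonlinear filtering [12–14], and [15] studies when filtering errors vanish with the measurement noise. Our condition is modeled on the observation space of Hermann and Krener [16]. Our second estimator borrows pre-averaging [17] and the idea that local covariances reveal a Jacobian [18]. The genericity arguments follow the pattern of [19].

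**Contributions.** Throughout, the drift is bounded, the process noise is nondegenerate, and errors are counted in a bounded region.

1. For analytic systems and sensor attacks below Lévy's modulus of continuity, we characterize what can be estimated with vanishing time-averaged error. The mode and attack locations may change a bounded number of times, and some sensors may be attacked without any rate limit (Theorem 5.1).
2. In this setting, suppose that any $q$ sensors may be attacked arbitrarily and all the others at a limited rate. Then $2q+1$ sensors are necessary and generically sufficient for the state, whatever its dimension (Theorem 5.2).
3. Lévy's modulus is the exact threshold for estimation without attack-free sensors (Theorems 5.2 and 5.3).
4. For bounded-slope attacks on all sensors and a mode-independent curved sensor map, the minimax error has order exactly $\epsilon^{1/5}$. The estimator needs no mode bank, dwell time, initial guess or model of the dynamics (Theorem 5.4).

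**Paper organization.** Section 2 gives an example and Section 3 states the problem. Section 4 presents two estimators, and Section 5 states the theorems. Section 6 discusses consequences. Section 7 contains the proofs.

**Notations.** $Dg$ is the Jacobian of $g$, $A^\dagger$ is the pseudoinverse of $A$, and $\mathbf 1$ denotes an indicator. Norms are Euclidean or induced, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ may change between lines and do not depend on $\epsilon$.

## 2 Motivating example

Consider one line of the power network in [1]. The phase angle difference $\alpha$ across it obeys $d\alpha=b(t)dt+\sigma\,dW$. The frequency difference $b(t)$, which we take to be bounded, depends on all actuator and switching attacks in the network. A meter reports the normalized active power flow
$$y_k=j(t_k)\sin\alpha(t_k)+d(t_k)+v_k,$$
where $j\in\{0,1\}$ is the breaker status and $d$ is an attack of bounded slope.

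The level of the reading is useless, since $d$ can have any size. However, $d$ has no quadratic variation. With the breaker closed, the quadratic variation of $\sin\alpha+d$ grows at rate $g_1=\sigma^2\cos^2\alpha$. The process $g_1$ fluctuates too, and its covariation with $\sin\alpha+d$ grows at rate $g_2=-2\sigma^4\cos^2\alpha\sin\alpha$. For $|\alpha|<\pi/2$, the true flow is therefore
$$\sin\alpha=-\frac{g_2}{2\sigma^2g_1}.$$
With the breaker open, $g_1=0$. Thus one corrupted meter reveals both the flow and the breaker status.

If the reactive flow $1-\cos\alpha$ of a closed line is also metered, then $\sigma$ need not be known. The true readings move on a circle. The attacker can shift them, but their fast fluctuations remain parallel to the tangent at the true point.

## 3 Problem formulation

**System model.** We read the process noise of [1] as white noise in the Itô sense:
$$
\begin{aligned}
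dx(t)&=f(x(t),u(t),d_a(t),j(t),t)\,dt+\sigma^{j(t)}(x(t))\,dW(t),\\
y_k&=h^{j(t_k)}(x(t_k))+d(t_k)+v_k,\qquad t_k=k\epsilon,\quad k\ge1 .
\end{aligned}\tag{1}
$$
Here $x\in\mathbb R^n$, $y_k\in\mathbb R^m$, $t\in[0,T]$, and the mode lies in a finite set $\mathbb M$. The initial state is arbitrary. The control $u(t)$ is a given measurable function of $t$ and the outputs up to $t$.

The filtration $(\mathcal F_t)$ satisfies the usual conditions, and $W$ is an $n$-dimensional $(\mathcal F_t)$-Brownian motion. Each $v_k\sim N(0,R)$, with $R>0$, is $\mathcal F_{t_k}$-measurable and independent of $\mathcal F_{t_k-}$. Neither noise is assumed small. The operating region $\mathcal X\subset\mathbb R^n$ is nonempty, bounded, open and connected.

**Assumption 3.1.** The function $f$ is measurable and bounded. The functions $\sigma^j,h^j$ are smooth and bounded, with bounded derivatives of every order. Moreover, $a^j\triangleq\sigma^j(\sigma^j)^T\ge\underline aI$ for some $\underline a>0$.

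**Assumption 3.2.** The functions $\sigma^j,h^j$ are real analytic on $\mathcal X$.

Assumption 3.1 is always in force. It describes saturating actuators and coefficients that are cut off away from $\mathcal X$.

**Attack model.** Each mode $j$ partitions the sensors into *clean* sensors $\mathcal C^j$, *rate-limited* sensors $\mathcal S^j$ and *replaced* sensors $\mathcal R^j$. Let $\omega$ be continuous and nondecreasing with $\omega(0)=0$. On every interval where the mode equals $j$,
$$d_i=0\quad(i\in\mathcal C^j),\qquad |d_i(t)-d_i(s)|\le\omega(|t-s|)\quad(i\in\mathcal S^j),\tag{2}$$
and $d_i$ is unrestricted for $i\in\mathcal R^j$. The mode is right-continuous and jumps at most $J$ times, for a fixed $J$. Otherwise $j,d_a,d$ are arbitrary progressively measurable processes. In particular, they may depend on the state and on all past noises.

A *scenario* is a filtered probability space with processes satisfying these conditions. It is *plain* if the mode is constant and $d_a=0$. We call $\omega$ *subcritical* if
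$$\liminf_{s\to0}\frac{\omega(s)}{\sqrt{s\log(1/s)}}=0.\tag{3}$$
This includes the bounded slopes of [1, Assumption 5.1], and all Hölder moduli with exponent at least $1/2$.

**Knowledge of the defender.** The defender knows the model, but not the initial state, the mode or the attacks. An estimate at time $t$ is a measurable function of $t$ and the outputs up to $t$.

**Objective.** A *target* $\varphi$ is a family of continuous functions $\varphi^j$ from $\mathbb R^n$ to a common Euclidean space. Examples are the state, a breaker status and the true output $h^j(x)$. Define
$$\mathcal E_\epsilon(\hat\varphi)\triangleq\sup_{\text{scenarios}}\mathbb E\int_0^T\mathbf 1_{\{x(t)\in\mathcal X\}}\min\{1,\|\hat\varphi(t)-\varphi^{j(t)}(x(t))\|\}\,dt .\tag{4}$$
The target is *resiliently estimable* if $\inf_{\hat\varphi}\mathcal E_\epsilon(\hat\varphi)\to0$ as $\epsilon\to0$. We ask which targets are resiliently estimable, and how fast the error can vanish.

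## 4 Estimator design

### 4.1 Preliminaries

A *word* is either a sensor index, called a *letter*, or a *bracket* $[w,w']$ of two words. Letters have depth zero. The depth of $[w,w']$ is one more than the larger of the depths of $w$ and $w'$. Define
$$g^j_i\triangleq h^j_i,\qquad g^j_{[w,w']}\triangleq Dg^j_w\,a^j\,(Dg^j_{w'})^T.\tag{5}$$
By Itô's formula, $g^j_{[w,w']}(x(t))$ is the covariation rate of $g^j_w(x(t))$ and $g^j_{w'}(x(t))$ in mode $j$.

Let $\mathcal W^j$ consist of the letters in $\mathcal C^j$ and all brackets with no letter in $\mathcal R^j$. These words will serve as attack-free virtual sensors.

**Definition 4.1.** The pairs $(x,j)$ and $(x',j')$ are *twins* if $g^j_w(x)=g^{j'}_w(x')$ for all $w\in\mathcal W^j\cap\mathcal W^{j'}$.

When $h^j=h$ for all modes, let $\Pi\triangleq I-Dh\,Dh^\dagger$. This is the projector onto the normal space of the surface of true outputs.

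**Definition 4.2.** The map $h$ is *curved* if $Dh$ has rank $n$ on $\bar{\mathcal X}$ and, for some $\kappa>0$,
$$\|\Pi(z)Dh(x)\|\ge\kappa\|z-x\|\qquad\text{for all }z,x\in\bar{\mathcal X}.\tag{6}$$

Thus the tangent space determines the point. For the two meters of Section 2, the left side is $|\sin(z-x)|$, so (6) holds on compact subintervals of $(-\pi/2,\pi/2)$. For the $n+1$ sensors $h(x)=(x,\|x\|^2)$, it is $2\|z-x\|/\sqrt{1+4\|z\|^2}$, so (6) holds on every bounded region.

### 4.2 Algorithm statement

For a scalar signal $U$, a scale $\ell\in(0,1)$ and $N=\lceil\ell^{-1/2}\rceil$, put
$$\Lambda_\ell[U](t)\triangleq\frac{\max_{1\le i\le N}|U(t-(i-1)\ell)-U(t-i\ell)|}{\sqrt{2\ell\log N}} .$$
This seminorm estimates the diffusion coefficient of $U$. Using the largest increment, rather than a sum of squares, lets us reach the threshold (3). Below, $y_k=0$ for $k\le0$, an empty maximum is zero, and minimizers are chosen measurably.

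**Algorithm 1 (general estimator).** The parameters are a depth $r$, scales $\ell_1,\dots,\ell_r$ and a compact set $\mathcal K\subset\mathcal X$.

1. For each letter $i$, let $\hat g_i(t)$ be the average of $y_{k,i}$ over $t_k\in(t-\sqrt\epsilon,t]$.
2. For $l=1,\dots,r$ and each bracket of depth $l$, set
$$\hat g_{[w,w']}=\tfrac14\big(\Lambda_{\ell_l}[\hat g_w+\hat g_{w'}]^2-\Lambda_{\ell_l}[\hat g_w-\hat g_{w'}]^2\big).$$
3. Choose $(\hat x,\hat j)$ to minimize, over $(z,j)\in\mathcal K\times\mathbb M$, the residual
$$\max\{|\hat g_w(t)-g^j_w(z)|:\ w\in\mathcal W^j\text{ of depth at most }r\}.$$
4. Return $\hat\varphi(t)=\varphi^{\hat j}(\hat x)$.

**Algorithm 2 (estimator for curved sensors).** Put $\delta=\epsilon^{1/5}$, $K=\lceil\delta^{-3}\rceil$, $\ell=K\epsilon$ and $N=\lceil\delta^{-1}\rceil$.

1. Split the last $2NK$ samples into consecutive blocks of $K$ samples. Denote the block averages, in time order, by $\bar y_1^-,\bar y_1^+,\dots,\bar y_N^-,\bar y_N^+$.
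2. Set $\Delta_i=\bar y_i^+-\bar y_i^-$ and $Y_i=\bar y_i^--\bar y_N^+$.
3. Choose $\hat x(t)$ to minimize $\|\Psi(z)\|$ over $z\in\bar{\mathcal X}$, where
$$\Psi(z)\triangleq\frac1{N\ell}\sum_{i=1}^N\Big(\Pi(z)+D\Pi(z)\big[Dh(z)^\dagger Y_i\big]\Big)\Delta_i\Delta_i^T .\tag{7}$$
4. Return $\hat x(t)$ and $\hat d(t)=\bar y_N^+-h(\hat x(t))$.

Algorithm 2 looks for the point whose tangent space contains the recent increments. The directional derivative $D\Pi(z)[\cdot]$ compensates for the motion of the state within the window.

## 5 Analysis

**Theorem 5.1.** Let Assumptions 3.1 and 3.2 hold, and let $\omega$ be subcritical. A target $\varphi$ is resiliently estimable if and only if the following holds.

> **(C)** There is a Lebesgue-null set $\mathcal N$ such that $\varphi^j(x)=\varphi^{j'}(x')$ for all twins $(x,j),(x',j')$ with $x,x'\in\mathcal X\setminus\mathcal N$.

If (C) holds, suitable parameters make $\limsup_{\epsilon\to0}\mathcal E_\epsilon$ arbitrarily small for Algorithm 1. If (C) fails, then $\mathcal E_\epsilon(\hat\varphi)\ge c>0$ for all $\epsilon$ and $\hat\varphi$. This lower bound uses only two plain scenarios, in which all attacks on rate-limited sensors are constant.

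Fix a smooth compactly supported function $\chi$ that equals one near $\bar{\mathcal X}$. Below, "almost every polynomial" refers to Lebesgue measure on the coefficients.

**Theorem 5.2.** Let Assumptions 3.1 and 3.2 hold, and let $\omega$ be subcritical.

(a) Suppose that $\mathcal R^j\cup\mathcal R^{j'}\ne\{1,\dots,m\}$ for all $j,j'$. For almost every polynomial $p:\mathbb R^n\to\mathbb R^m$ of degree at most $4n+3$, the state is resiliently estimable with the sensors $h^j+\chi p$.

(b) Otherwise the state is not resiliently estimable, whatever the sensor maps.

Part (a) allows $m=1$ with the only sensor under a rate-limited attack. The next result shows that (3) cannot be weakened.

**Theorem 5.3.** Let Assumption 3.1 hold. If $\omega$ is not subcritical and some mode has no clean sensor, then the state is not resiliently estimable.

For the rate, we return to the bounded slopes of [1]. In an *$L$-scenario*, condition (2) and the restrictions on mode jumps are replaced by
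$$\|d(t)-d(s)\|\le L|t-s|\qquad\text{for all }s,t\in[0,T].$$
All sensors may be attacked, and the mode is any progressively measurable process. Put
$$e_\epsilon(\hat x,t)\triangleq\sup_{L\text{-scenarios}}\Big(\mathbb E\big[\mathbf 1_{\{x(t)\in\mathcal X\}}\|\hat x(t)-x(t)\|^2\big]\Big)^{1/2}.$$

**Theorem 5.4.** Let Assumption 3.1 hold, let $h^j=h$ for all $j$, and let $L>0$.

(a) For each $t\in(0,T]$, there is $c>0$ such that $e_\epsilon(\hat x,t)\ge c\,\epsilon^{1/5}$ for all small $\epsilon$ and all estimators. Plain $L$-scenarios suffice for this bound.

(b) If $h$ is curved, Algorithm 2 satisfies $e_\epsilon(\hat x,t)\le C\epsilon^{1/5}$ for all small $\epsilon$ and all $t\in[3\epsilon^{1/5},T]$. The same bound holds for $\hat d(t)-d(t)$. The constant $C$ does not depend on $t$ or $T$.

(c) If $m\ge\max\{2n,n+3\}$, then $h+\chi p$ is curved for almost every polynomial $p$ of degree at most three.

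For comparison, the Kalman filter for an unattacked Brownian motion has error of order $\epsilon^{1/4}$.

**Remark 5.1.** Algorithm 1 establishes feasibility only. Its scales are chosen by an existence argument, and no rate is claimed for it. ■

## 6 Discussion: Numbers of modes and sensors

### 6.1 Mode reduction

The mode reduction in [1] is confined to linear systems, because its observability test depends on the trajectory. Condition (C) involves only $\sigma^j$, $h^j$ and the sensor partitions, so it does not depend on the trajectory.

Suppose that modes $j,j'$ share $\sigma$ and $h$, with $\mathcal C^{j'}\subset\mathcal C^j$ and $\mathcal R^{j'}\supset\mathcal R^j$. Then $\mathcal W^{j'}\subset\mathcal W^j$, so the residual of $j'$ never exceeds that of $j$. For state estimation, mode $j$ can be dropped from Algorithm 1. If no sensor is replaced, the exponentially many location hypotheses of [1] collapse to one per physical mode, in which everything is attacked. By Theorem 5.2, this hypothesis generically suffices.

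### 6.2 Roles of nonlinearity and noise

Suppose that all modes have the same constant $\sigma$ and the same linear map $h(x)=Hx$ on $\mathcal X$. Then all brackets are constant. By Theorem 5.1, the state is resiliently estimable exactly when the rows of $H$ indexed by $\mathcal C^j\cap\mathcal C^{j'}$ have rank $n$ for all $j,j'$. A nonlinear drift does not help. The outputs in the power example of [1] are affine in the state, which is why Section 2 uses flow meters.

Noise is also needed. If $\sigma=0$, true outputs have bounded slope, and an attack with large enough $L$ can exchange any two trajectories.

Finally, $(x,j)$ and $(x,j')$ are twins if the modes differ only in their drifts. Such modes do not obstruct state estimation, but they cannot be distinguished with vanishing error on a fixed horizon.

### 6.3 Replaced sensors at the optimal rate

In the setting of Theorem 5.4(b), let a fixed unknown set of $q$ sensors be exempt from the slope bound. Assume that every $m-2q$ sensors form a curved map. The selection rule of [4] then preserves the rate for the state.

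Compute $\hat x_I$ by Algorithm 2 for each set $I$ of $m-2q$ sensors. Choose a set $S$ of $m-q$ sensors that minimizes the diameter of $\{\hat x_I:I\subset S\}$, and return any of these estimates. Let $S^*$ be the set of non-exempt sensors. Since $S\cap S^*$ contains some $I$, the error is at most $3\max_{I\subset S^*}\|\hat x_I-x(t)\|$.

## 7 Proofs

### 7.1 Auxiliary results

We use standard stochastic calculus [20], Burkholder's inequality for martingale differences, and the following facts.

- *Krylov's estimate* [21, Ch. 2]. An Itô process with bounded drift and bounded, uniformly elliptic diffusion satisfies
$$\mathbb E\int_0^T\mathbf 1_A(x(t))\,dt\le C\,\mathrm{vol}(A)^{1/(n+1)}\tag{8}$$
for Borel sets $A$. The constant depends only on $n$, $T$ and these bounds.
- *Lévy's modulus* [20]. On a bounded interval, the largest Brownian increment over spans at most $s$ is almost surely $(1+o(1))\sqrt{2s\log(1/s)}$ as $s\to0$.
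- *Support theorem* [22]. Under Assumption 3.1, a solution of $dx=\sigma^j(x)dW$ lies in any given ball at any given positive time with positive probability.
- *Dimension count.* Let $H(z,p)$ be smooth, with more components than the dimension of the variable $z$, and let $\partial_pH$ be onto. Then $H(\cdot,p)$ has no zero for almost every $p$. Indeed, $H^{-1}(0)$ is a manifold of smaller dimension than the parameter space.

A *trial* is defined like a plain scenario or a plain $L$-scenario, except that its drift is any bounded progressively measurable process $b$.

**Lemma 7.1.** For each trial under a measure $P$, there is a measure $Q$ under which the same $x,d,v_k$ form a plain scenario of the same kind, and $Q(A)\ge cP(A)^2$ for all $A\in\mathcal F_T$. The constant depends only on $T$, $\underline a$ and the bounds on $b,f$.

**PROOF.** Compute $u$ from the outputs of the trial. The process $\theta=(\sigma^j)^{-1}(f(x,u,0,j,t)-b)$ is bounded. Let $Z$ be the stochastic exponential of $\int\theta^TdW$, and set $dQ=Z_TdP$. By Girsanov's theorem, (1) holds under $Q$ with a new Brownian motion.

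Since $Z$ is continuous, $Z_{t_k}$ is $\mathcal F_{t_k-}$-measurable. Hence the conditional law of $v_k$ given $\mathcal F_{t_k-}$ is unchanged. By Cauchy–Schwarz,
$$P(A)^2\le Q(A)\,\mathbb E_P[Z_T^{-1}]\le Q(A)e^{T\|\theta\|_\infty^2}.\qquad ■$$

**Lemma 7.2.** Let $(x,d,j)$ and $(x',d',j')$ be the states, attacks and modes of two trials on one space, not depending on $\epsilon$. Suppose there are $\gamma\in(0,1]$ and an almost surely positive random time $\vartheta$ such that, for $t<\vartheta$,
$$x,x'\in\mathcal X,\qquad h^j(x)+d=h^{j'}(x')+d',\qquad\|\varphi^j(x)-\varphi^{j'}(x')\|\ge2\gamma .$$
Then $\mathcal E_\epsilon(\hat\varphi)\ge c>0$ for all $\epsilon$ and $\hat\varphi$.

**PROOF.** Use the same independent noises $v_k$ in both trials. Choose $T_0\in(0,T]$ with $P(\vartheta>T_0)\ge1/2$. On this event the outputs agree up to $T_0$. At each $t\le T_0$, the common estimate is then at distance at least $\gamma$ from one of the two targets.

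So one trial has an error of at least $\gamma$, with its state in $\mathcal X$, with probability at least $1/4$. Apply Lemma 7.1 to each trial, add the two expected losses, and integrate over $[0,T_0]$. ■

### 7.2 Proof of Theorem 5.1

#### 7.2.1 Sufficiency

For a mode $j$, put $G_i(t)=h^j_i(x(t))+d_i(t)$ for letters and $G_w(t)=g^j_w(x(t))$ for brackets. Let $E^j_{t,\eta}$ be the event that the mode equals $j$ throughout $[t-\eta,t]$.

**Claim A.1:** For every $r$ and $\eta>0$, there are scales $\ell_1,\dots,\ell_r$ such that, for all small $\epsilon$,
$$P\big(E^j_{t,\eta},\ |\hat g_w(t)-G_w(t)|>\eta\big)\le\eta .$$
This holds uniformly over scenarios, $t\in[\eta,T]$, modes $j$, and words of depth at most $r$ with no letter in $\mathcal R^j$.

**PROOF.** We use induction on $r$. For a letter, the error on $E^j_{t,\eta}$ is at most $\omega(\sqrt\epsilon)$ plus a term with $L^2$ norm at most $C\epsilon^{1/4}$. This proves the case $r=0$.

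For a bracket $[w,w']$ of depth $r$, put $U=G_w\pm G_{w'}$ and $g=g^j_w\pm g^j_{w'}$. Take $\ell$ so small that $N\ell\le\eta/2$, where $N=\lceil\ell^{-1/2}\rceil$, and let $s=t-N\ell$. On $E^j_{t,\eta}$, Itô's formula writes the $i$th increment of $U$ as
$$(Dg\,\sigma^j)(x(s))\,\Delta W_i+e_i+e_i' .$$
Here $\Delta W_i$ is the Brownian increment. The term $e_i'$ comes from the attack, and $|e_i'|\le2\omega(\ell)$. The term $e_i$ comes from the drift and from freezing the coefficient, and its $L^4$ norm is at most $C\sqrt\ell\sqrt{N\ell}$.

It follows that $\max_i|e_i|/\sqrt\ell$ has $L^4$ norm at most $CN^{1/4}\sqrt{N\ell}\le C\ell^{1/8}$. The attack changes $\Lambda_\ell[U]$ by at most $2\omega(\ell)/\sqrt{\ell\log(1/\ell)}$. By (3), this tends to zero along a sequence of scales.

Given $\mathcal F_s$, the leading terms are independent centered Gaussians with a common variance. The largest absolute value of $N$ independent standard Gaussians, divided by $\sqrt{2\log N}$, tends to one in probability. Also $x(s)-x(t)\to0$ in $L^2$. Along the chosen sequence, therefore,
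$$\mathbf 1_{E^j_{t,\eta}}\big(\Lambda_\ell[U](t)-\|(Dg\,\sigma^j)(x(t))\|\big)\to0$$
in probability, uniformly over scenarios and $t$.

The functions $Dg\,\sigma^j$ are bounded, and there are finitely many words and modes. By polarization, we can fix $\ell_r=\ell$ such that step 2, applied to $G_w,G_{w'}$, errs by more than $\eta/2$ on $E^j_{t,\eta}$ with probability at most $\eta/2$.

Now apply the induction hypothesis with $\eta'\le\eta/2$ to $w,w'$ at the $N+1$ times $t-i\ell$. On $E^j_{t,\eta}$, outside an event of probability at most $2(N+1)\eta'$, replacing $G$ by $\hat g$ changes each $\Lambda_\ell$ by at most $4\eta'/\sqrt{2\ell\log N}$. A small enough $\eta'$ completes the induction. ■

Assume (C) and fix $\gamma>0$. By (8) and inner regularity of Lebesgue measure, there is a compact $\mathcal K\subset\mathcal X\setminus\mathcal N$ such that the expected time spent in $\mathcal X\setminus\mathcal K$ is at most $\gamma$ in every scenario.

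There are $r$ and $\eta_0>0$ with the following property. If $z,z'\in\mathcal K$ and $|g^j_w(z)-g^{j'}_w(z')|\le2\eta_0$ for all $w\in\mathcal W^j\cap\mathcal W^{j'}$ of depth at most $r$, then $\|\varphi^j(z)-\varphi^{j'}(z')\|\le\gamma$. Otherwise, letting $r\to\infty$ and $\eta_0\to0$, compactness would give twins in $\mathcal K$ that violate (C).

Use Claim A.1 with $\eta\le\eta_0$. Suppose that $t\ge\eta$, that $x(t)\in\mathcal K$, and that the mode is constant on $[t-\eta,t]$. Outside an event of probability at most $C_r\eta$, the true pair has residual at most $\eta$. The minimizer then does too, so $\hat\varphi(t)$ errs by at most $\gamma$. Thus
$$\limsup_{\epsilon\to0}\mathcal E_\epsilon(\hat\varphi)\le\gamma T+\gamma+(J+1)\eta+C_r\eta T.$$
Choosing $\gamma$ and then $\eta$ small proves sufficiency.

#### 7.2.2 Necessity

For a mode $j$ and a sensor set $I$, consider the dimension of the span of $Dg^j_w(x)$ over all words with letters in $I$. This dimension attains its maximum over $\mathcal X$ outside the zero set of a nonzero analytic minor. Let $\mathcal N$ be the set where it is not maximal for some $j$ and $I$. Then $\mathcal N$ is null.

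If (C) fails, there are twins $(x_0,j)$ and $(x_0',j')$ outside $\mathcal N$ with different targets. Let $I$ be the complement of $\mathcal R^j\cup\mathcal R^{j'}$. From now on, all words have letters in $I$, and primes indicate mode $j'$.

By (5), brackets are the entries of the Gram matrices of the differentials $Dg_w$. These entries agree at the twins. Hence the same words $b_1,\dots,b_r$ give a basis of the span at both points. If $r=0$, the corresponding vectors and matrices below are empty. Put
$$U=(g_{b_l}-g_{b_l}(x_0))_{l\le r},\qquad U'=(g'_{b_l}-g'_{b_l}(x_0'))_{l\le r}.$$

Complete these to analytic charts $\Phi=(U,\zeta)$ and $\Phi'=(U',\zeta')$. Restrict them to neighborhoods of $x_0,x_0'$ in $\mathcal X$ that map onto one small cube centered at zero. We may assume that the charts extend past the closed cube and that the targets on the two neighborhoods are a positive distance apart.

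Since the dimension is maximal, every $Dg_w$ is a combination of the rows of $DU$ throughout the neighborhood. The same holds for the primed functions. Therefore $g_w=F_w(U)$ and $g'_w=F'_w(U')$, with $F_w,F_w'$ analytic on an $r$-dimensional cube.

**Claim A.2:** $F_w=F_w'$ for every bracket, and $F_i-F_i'$ is constant for every letter $i\in I$.

**PROOF.** The matrix $M=(F_{[b_l,b_k]})_{l,k}$ is positive definite. The chain rule in (5) gives
$$\nabla F_w=M^{-1}\big(F_{[b_l,w]}\big)_{l\le r},\tag{9}$$
and likewise for the primed functions. The right side involves brackets only.

Suppose that the Taylor series of $F_w$ and $F'_w$ at zero agree to order $k$ for all brackets. For $k=0$, this is the twin property. By (9), their gradients agree to order $k$, so the functions agree to order $k+1$. Induction and analyticity give the first assertion. Applying (9) to letters gives the second. ■

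**Claim A.3:** There are processes $x,x'$, starting at $x_0,x_0'$, with bounded drifts and diffusion coefficients $\sigma(x),\sigma'(x')$. Up to an almost surely positive stopping time $\vartheta$, they stay in the two neighborhoods and satisfy $U(x)=U'(x')$.

**PROOF.** Put $\Gamma=(DU\sigma)^TM(U)^{-1/2}$. By Claim A.2, we can define $\Gamma'$ with the same function $M$. Both matrices have orthonormal columns.

Take independent Brownian motions $B$ in $\mathbb R^r$ and $\tilde B$ in $\mathbb R^n$. For unknowns $(\upsilon,z,z')$, write $x=\Phi^{-1}(\upsilon,z)$, $x'=\Phi'^{-1}(\upsilon,z')$ and
$$dW=\Gamma(x)dB+(I-\Gamma\Gamma^T)(x)d\tilde B,\qquad dW'=\Gamma'(x')dB+(I-\Gamma'\Gamma'^T)(x')d\tilde B .$$
Starting from zero, solve
$$d\upsilon=M(\upsilon)^{1/2}dB,\qquad dz=(D\zeta\,\sigma)(x)dW,\qquad dz'=(D\zeta'\sigma')(x')dW'$$
until the first time $\vartheta$ at which $(\upsilon,z)$ or $(\upsilon,z')$ leaves the cube. This is a closed system with smooth coefficients. After $\vartheta$, let $dW=dW'=d\tilde B$ and continue $x,x'$ without drift.

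By Lévy's characterization, $W$ and $W'$ are Brownian motions. Before $\vartheta$, we have $DU\sigma\,dW=M^{1/2}dB$, and hence $d\Phi(x)=D\Phi\,\sigma\,dW$. Itô's formula for $\Phi^{-1}$ gives $dx=b\,dt+\sigma(x)dW$ with bounded $b$. The same holds for $x'$, and $U(x)=\upsilon=U'(x')$. ■

It remains to choose the attacks. For $i\in I$, the difference $h_i(x)-h_i'(x')$ is constant before $\vartheta$. If $i$ is clean in both modes, this constant is zero by the twin property. Otherwise $i$ is rate-limited in at least one mode, and a constant attack in that mode cancels the difference.

For $i\notin I$, the sensor is replaced in at least one mode. There the attacker copies the true output of the other trial. All remaining attacks are zero. Lemma 7.2 completes the proof. ■

### 7.3 Proof of Theorem 5.2

(a) Fix $j,j'$ and a sensor $i\notin\mathcal R^j\cup\mathcal R^{j'}$. Put $w_1=[i,i]$ and $w_{k+1}=[i,w_k]$. With the perturbed sensors, define
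$$H(x,x',p)=\big(g^j_{w_k}(x)-g^{j'}_{w_k}(x')\big)_{k=1}^{2n+1}$$
on the open set where $x\neq x'$ and $V\triangleq a^j(x)D(h^j_i+p_i)(x)^T\ne0$.

By induction, $g^j_{w_k}(x)$ depends on derivatives of the sensor map at $x$ of order at most $k$. For $k\ge2$, the only term of order $k$ is $2D^k(h^j_i+p_i)(x)[V,\dots,V]$. Vary $p_i$ in the direction
$$\psi_k(z)=\langle z-x',x-x'\rangle^{2n+2}\langle z-x,V\rangle^k,\qquad 1\le k\le2n+1,$$
which has degree at most $4n+3$. This changes none of the values at $x'$, and none of the first $k-1$ values at $x$. The derivative of the $k$th value, also for $k=1$, is
$$2D^k\psi_k(x)[V,\dots,V]=2\,k!\,\|x-x'\|^{4n+4}\|V\|^{2k}\ne0 .$$

Thus $\partial_pH$ is onto. There are $2n+1$ equations in $2n$ unknowns, so $H(\cdot,\cdot,p)$ has no zero for almost every $p$. For almost every $p$, the analytic function $h^j_i+p_i$ is also nonconstant on $\mathcal X$, so its critical set is null. Let $\mathcal N$ be the union of these critical sets over all pairs of modes. Twins outside $\mathcal N$ have $x=x'$, and Theorem 5.1 applies.

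(b) For a pair of modes whose replaced sensors cover all sensors, $\mathcal W^j\cap\mathcal W^{j'}$ is empty. Then $(x,j)$ and $(x',j')$ are twins for all $x,x'$, so (C) fails. ■

### 7.4 Proof of Theorem 5.3

Fix a mode without clean sensors and omit its index. There is $c_0>0$ such that $\omega(s)\ge c_0\sqrt{s\log(1/s)}$ for small $s$. Choose a ball in $\mathcal X$ on which each $Dh_i\,\sigma$ oscillates by at most $c_0/2$. Inside it, choose two balls a positive distance apart.

Start driftless solutions $x,x'$ at their centers, driven by the same $W$. Let $\vartheta_1$ be the first time either leaves its ball, and put
$$g(t)=h(x(t\wedge\vartheta_1))-h(x'(t\wedge\vartheta_1)).$$
Each $g_i$ is a Lipschitz process plus a time-changed Brownian motion whose clock has speed at most $c_0^2/4$. By Lévy's modulus, its increments in $[0,T]$ over a span $s$ are at most $(c_0/\sqrt2+o(1))\sqrt{s\log(1/s)}$. Hence the stopping time
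$$\vartheta=\vartheta_1\wedge\inf\{t:\ |g_i(t)-g_i(s)|>\omega(t-s)\text{ for some }i\text{ and }s<t\}$$
is almost surely positive. The attacks $d=0$ and $d'(t)=g(t\wedge\vartheta)$ satisfy (2) and give equal outputs before $\vartheta$. Apply Lemma 7.2. ■

### 7.5 Proof of Theorem 5.4

#### 7.5.1 Lower bound

We separate two trajectories by about $\delta$ during a time of order $\delta$. The attacker then tracks the difference of their outputs to within order $\delta^2$.

Fix a mode and a closed ball $\mathcal B\subset\mathcal X$. Let $dx=\sigma(x)dW$ start at its center. Then $p_0\triangleq P(x(t)\in\mathcal B)>0$. Put $\delta=c_0\epsilon^{1/5}$ and $\tau=\delta/\beta$, where the small constants $\beta$ and $c_0$ will be chosen in that order. Let $s_0=t-\tau$, which is positive for small $\epsilon$.

For a unit vector $e$, let $x'=x$ on $[0,s_0]$, and let $dx'=\beta e\,ds+\sigma(x')dW$ afterwards. Define
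$$\vartheta=t\wedge\inf\{s\ge s_0:\ \|x'(s)-x(s)-\beta(s-s_0)e\|\ge\delta/2\}.$$
Up to $\vartheta$, we have $\|x'-x\|\le2\delta$. The martingale in this definition therefore has second moment at most $C\delta^2\tau$ at $\vartheta$. Thus $P(\vartheta<t)\le C\tau$.

For small $\epsilon$, the event $G=\{\vartheta=t,\ x(t)\in\mathcal B\}$ has probability at least $p_0/2$. On $G$, both states lie in $\mathcal X$ at time $t$ and are at least $\delta/2$ apart.

Put $g(s)=h(x(s\wedge\vartheta))-h(x'(s\wedge\vartheta))$. By Itô's formula, $dg=\mu\,ds+\Sigma\,dW$ with
$$\|\mu\|\le C(\beta+\delta),\qquad\|\Sigma\|_F^2\le C_1\delta^2,$$
for some $C_1>0$. Fix $\beta$ so that $\|\mu\|\le L/8$ for small $\epsilon$.

**Claim B.1:** There is an $L$-Lipschitz process $d'$, adapted to $W$ and zero on $[0,s_0]$, such that $\rho=g-d'$ satisfies $\mathbb E\|\rho(s)\|^2\le C\delta^4$ for all $s\le t$.

**PROOF.** Put $\lambda=8C_1\delta^2/L$ and $r=(\|\rho\|^2+\lambda^2)^{1/2}$. After $s_0$, define $d'$ by
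$$\dot d'=L\rho/r .$$
The right side is Lipschitz in $d'$ and has norm at most $L$. So the solution exists, is adapted, and is $L$-Lipschitz.

As a function of $\rho$, $V=e^{r/\lambda}$ has gradient $V\rho/(\lambda r)$ and Hessian at most $2V\lambda^{-2}I$. Its Itô drift is therefore at most
$$\frac V\lambda\Big(\|\mu\|-L\frac{\|\rho\|^2}{r^2}+\frac{\|\Sigma\|_F^2}{\lambda}\Big)\le\frac{LV}\lambda\Big(\frac14-\frac{\|\rho\|^2}{r^2}\Big)\le\frac L{4\lambda}\big(2e^{\sqrt2}-V\big).$$
For the last inequality, use $\|\rho\|^2/r^2\ge1/2$ when $\|\rho\|\ge\lambda$, and $V\le e^{\sqrt2}$ otherwise.

The process $\rho$ is bounded, so we may take expectations. Since $\rho(s_0)=0$, we obtain $\mathbb EV\le2e^{\sqrt2}$. The claim follows from $\|\rho\|^2\le2\lambda^2V$. ■

Take the $v_k$ independent of $W$. The trial $(x,0)$ has outputs $y_k=h(x(t_k))+v_k$. On $G$, the trial $(x',d')$ has outputs $\tilde y_k=y_k-\rho(t_k)$ up to time $t$.

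Given $W$, the sequences $y$ and $\tilde y$ are Gaussian with the same covariance. The relative entropy between the laws of $(W,\tilde y)$ and $(W,y)$ up to time $t$ is
$$\frac12\sum_{s_0<t_k\le t}\mathbb E\big[\rho(t_k)^TR^{-1}\rho(t_k)\big]\le C\Big(\frac\tau\epsilon+1\Big)\delta^4\le Cc_0^5$$
for small $\epsilon$, with $C$ independent of $c_0$. By Pinsker's inequality, we can fix $c_0$ so that the total variation distance is at most $p_0/4$.

On $G$, the estimate $\hat x(y)$ is at least $\delta/4$ away from $x(t)$ or from $x'(t)$. Both states and $G$ are determined by $W$. Hence
$$P\big(G,\|\hat x(y)-x(t)\|\ge\tfrac\delta4\big)+P\big(G,\|\hat x(\tilde y)-x'(t)\|\ge\tfrac\delta4\big)\ge\frac{p_0}2-\frac{p_0}4 .$$
Lemma 7.1 now gives a plain $L$-scenario in which, with probability at least $c$, the state is in $\mathcal X$ and the error is at least $\delta/4$. This proves (a).

#### 7.5.2 Upper bound

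Here $\delta=\epsilon^{1/5}$, so $\ell\asymp\delta^2$ and $N\asymp\delta^{-1}$. For small $\epsilon$, the data window lies in $[t-3\delta,t]$. Write $X=O(\delta^a)$ if every $L^r$ norm of $X$, for $1\le r<\infty$, is at most $C_r\delta^a$, uniformly over $L$-scenarios and $t$. By Hölder's inequality, such bounds multiply.

Multiply $\Pi$ by a smooth compactly supported cutoff that equals one near $\bar{\mathcal X}$ and is supported where $Dh$ has rank $n$. The resulting function, still called $\Pi$, is smooth on $\mathbb R^n$ and satisfies $\Pi\,Dh=0$ everywhere.

Let the $i$th pair of blocks occupy $(s_i,s_{i+1}]$, where $s_{i+1}=s_i+2\ell$. Put $x_i=x(s_i)$ and $x=x(t)$, so $x_i-x=O(\delta^{1/2})$. Define
$$\eta_i=\frac1K\sum_{s_i<t_k\le s_i+\ell}\int_{t_k}^{t_k+\ell}\sigma\,dW=\int_{s_i}^{s_{i+1}}k_i(s)\,\sigma\,dW ,$$
where $\sigma=\sigma^{j(s)}(x(s))$. The deterministic kernel $k_i$ takes values in $[0,1]$ and has integral $\ell$. By Cauchy–Schwarz, $\int k_i^2\ge\ell/2$. Consequently,
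$$\eta_i=O(\delta),\qquad A\triangleq\frac1{N\ell}\sum_i\mathbb E[\eta_i\eta_i^T\mid\mathcal F_{s_i}]\ge\frac{\underline a}2I .\tag{10}$$

Let $\nu_i$ be the contribution of measurement noise to $\Delta_i$. Itô's formula and the slope bound give
$$\Delta_i=Dh(x_i)\eta_i+\nu_i+O(\delta^2),\qquad\nu_i=O(\delta^{3/2}).\tag{11}$$

**Claim B.2:** $\mathbf 1_{\{x\in\mathcal X\}}\Psi(x)=O(\delta)$.

**PROOF.** The attack changes by at most $3L\delta$ within the window. Thus
$$\bar y_i^-=h(x_i)+d(t)+O(\delta),\qquad\bar y_N^+=h(x)+d(t)+O(\delta).\tag{12}$$
Taylor's formula gives $Y_i=Dh(x)(x_i-x)+O(\delta)$. On $\{x\in\mathcal X\}$, a second expansion gives
$$\Pi(x)+D\Pi(x)[Dh(x)^\dagger Y_i]=\Pi(x_i)+O(\delta).$$
By (11) and $\Pi\,Dh=0$,
$$\Pi(x_i)\Delta_i\Delta_i^T=Z_i+O(\delta^3),\qquad Z_i\triangleq\Pi(x_i)\nu_i\eta_i^TDh(x_i)^T=O(\delta^{5/2}).$$
Hence $\Psi(x)=(N\ell)^{-1}\sum_iZ_i+O(\delta)$ on $\{x\in\mathcal X\}$.

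The $Z_i$ are martingale differences, even though the switching may react to measurement noise. To see this, take $t_k\in(s_i,s_{i+1}]$ and split the integral $\eta_i$ at $t_k$. The first part is $\mathcal F_{t_k-}$-measurable, and $v_k$ is centered and independent of that field. The second part has mean zero given $\mathcal F_{t_k}$. Thus $\mathbb E[v_k\eta_i^T\mid\mathcal F_{s_i}]=0$.

Burkholder's inequality bounds every $L^r$ norm of $(N\ell)^{-1}\sum_iZ_i$ by $C_r\delta^{5/2}/(\sqrt N\ell)\le C_r\delta$. ■

**Claim B.3:** There are $c_1>0$ and a random variable $\Theta=O(\delta^{1/2})$ such that, on $\{x\in\mathcal X\}$,
$$\|\Psi(z)-\Psi(x)\|\ge(c_1-\Theta)\|z-x\|\qquad\text{for all }z\in\bar{\mathcal X}.$$

**PROOF.** By (11), $\Delta_i=Dh(x)\eta_i+O(\delta^{3/2})$. By Burkholder's inequality, $(N\ell)^{-1}\sum_i\eta_i\eta_i^T=A+O(\delta^{1/2})$. Therefore
$$\frac1{N\ell}\sum_i\Delta_i\Delta_i^T=Dh(x)A\,Dh(x)^T+O(\delta^{1/2}).$$
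Also $(N\ell)^{-1}\sum_i\|Y_i\|\|\Delta_i\|^2=O(\delta^{1/2})$.

The coefficient functions in (7) are Lipschitz on $\bar{\mathcal X}$. It follows that
$$z\mapsto\Psi(z)-\Pi(z)Dh(x)A\,Dh(x)^T$$
has a Lipschitz constant $\Theta=O(\delta^{1/2})$. The subtracted term vanishes at $z=x$. By (10), $A\,Dh(x)^T$ has a uniformly bounded right inverse. By (6), the subtracted term thus has norm at least $c_1\|z-x\|$. ■

On $\{x\in\mathcal X,\ \Theta\le c_1/2\}$, Claim B.3 and the minimality of $\hat x$ give
$$\frac{c_1}2\|\hat x-x\|\le\|\Psi(\hat x)\|+\|\Psi(x)\|\le2\|\Psi(x)\|.$$
By Markov's inequality for the fourth moment, $P(\Theta>c_1/2)\le C\delta^2$. When $x\in\mathcal X$, the error never exceeds the diameter of $\mathcal X$. Claim B.2 now gives the bound for $\hat x$, and (12) gives the bound for $\hat d$. No constant depends on $t$ or $T$. This proves (b).

#### 7.5.3 Generic curvature

Write $h$ for the perturbed map. Let $x\ne x'$ range over a neighborhood of $\bar{\mathcal X}$ on which $\chi=1$. For $\|e\|=1$ and $A\in\mathbb R^{n\times n}$, consider three separate systems:
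$$\text{(i) }Dh(x)e=0,\qquad\text{(ii) }Dh(x')=Dh(x)A,\qquad\text{(iii) }D^2h(x)[e,\cdot]=Dh(x)A.$$
They have $m$, $mn$ and $mn$ equations in $2n-1$, $n^2+2n$ and $n^2+2n-1$ unknowns, respectively. For $m\ge\max\{2n,n+3\}$, each is overdetermined.

In each case, the derivative with respect to $p$ is onto. For (i), use linear perturbations. For (ii), use $\langle z-x,x'-x\rangle^2B(z-x')$ with $B\in\mathbb R^{m\times n}$. For (iii), use quadratic forms in $z-x$. Hence none of the systems has a solution for almost every $p$.

For such $p$, $Dh$ has rank $n$ because (i) has no solution. If (6) failed, there would be convergent sequences $z_k\ne x_k$ in $\bar{\mathcal X}$ with
$$\|\Pi(z_k)Dh(x_k)\|/\|z_k-x_k\|\to0.$$
Distinct limits would solve (ii). If both limits equal $x$, pass to a subsequence along which $(x_k-z_k)/\|x_k-z_k\|\to e$. Since $\Pi(z_k)Dh(z_k)=0$, we obtain $\Pi(x)D^2h(x)[e,\cdot]=0$, which solves (iii). This proves (c). ■

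## 8 Conclusion

For analytic switched diffusions with bounded drift and nondegenerate noise, condition (C) describes exactly what fast sampling can recover under subcritical sensor attacks. For generic nonlinear sensors, the state can be recovered without an attack-free sensor, and Lévy's modulus is the exact limit of this effect. With a curved, mode-independent sensor map and attacks of bounded slope, the optimal error has order $\epsilon^{1/5}$ under arbitrary switching. Degenerate process noise, and sharp rates for other moduli or for sensor maps that are not curved, are not treated here.

## References

[1] H. Kim, P. Guo, M. Zhu, P. Liu. Attack-resilient estimation of switched nonlinear stochastic cyber-physical systems. arXiv:1609.03600.

[2] F. Pasqualetti, F. Dörfler, F. Bullo. Attack detection and identification in cyber-physical systems. *IEEE Trans. Automatic Control*, 2013.

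[3] H. Fawzi, P. Tabuada, S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automatic Control*, 2014.

[4] M. S. Chong, M. Wakaiki, J. P. Hespanha. Observability of linear systems under adversarial attacks. *American Control Conference*, 2015.

[5] M. Showkatbakhsh, Y. Shoukry, S. Diggavi, P. Tabuada. Securing state estimation under sensor and actuator attacks: theory and design. arXiv:1904.01869.

[6] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, P. Tabuada. Secure state estimation against sensor attacks in the presence of noise. arXiv:1510.02462.

[7] S. Z. Yong, M. Zhu, E. Frazzoli. Switching and data injection attacks on stochastic cyber-physical systems: modeling, resilient estimation and attack mitigation. arXiv:1707.07112.

[8] J. Kim, C. Lee, H. Shim, Y. Eun, J. H. Seo. Detection of sensor attack and resilient state estimation for uniformly observable nonlinear systems having redundant sensors. arXiv:1805.07944.

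[9] M. S. Chong, H. Sandberg, J. P. Hespanha. A secure state estimation algorithm for nonlinear systems under sensor attacks. arXiv:2008.12697.

[10] B. Satchidanandan, P. R. Kumar. Dynamic watermarking: active defense of networked cyber-physical systems. arXiv:1606.08741.

[11] C. M. Ahmed, J. Zhou, A. P. Mathur. Noise matters: using sensor and process noise fingerprint to detect stealthy cyber attacks and authenticate sensors in CPS. *Annual Computer Security Applications Conference*, 2018.

[12] W. H. Fleming, E. Pardoux. Piecewise monotone filtering with small observation noise. *Applied Mathematics and Optimization*, 1989.

[13] J. Picard. Estimation of the quadratic variation of nearly observed semimartingales with application to filtering. *SIAM J. Control and Optimization*, 1993.

[14] D. Crisan, M. Kouritzin, J. Xiong. Nonlinear filtering with signal dependent observation noise. *Electronic J. Probability*, 14:1863–1883, 2009.

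[15] R. van Handel. When do nonlinear filters achieve maximal accuracy? *SIAM J. Control and Optimization*, 48:3151–3168, 2009.

[16] R. Hermann, A. J. Krener. Nonlinear controllability and observability. *IEEE Trans. Automatic Control*, 1977.

[17] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij, M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications*, 2009.

[18] A. Singer, R. R. Coifman. Non-linear independent component analysis with diffusion maps. *Applied and Computational Harmonic Analysis*, 2008.

[19] T. Sauer, J. A. Yorke, M. Casdagli. Embedology. *J. Statistical Physics*, 1991.

[20] D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.

[21] N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

[22] D. W. Stroock, S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. *Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 1972.
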